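\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}

\title{\bf The optimal convergence exponent in the inverse problem for the Burgers' equation with a noisy, time-measurable coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We recover earlier states of the Burgers' equation $u_t-(Au_x)_x=uu_x+G$ on an interval, with Dirichlet conditions, when the final value, the source $G$ and the coefficient $A(x,t)$ are all observed at $n$ points with Gaussian errors. We assume that $A$ is uniformly elliptic and that $A,G\in L^\infty(0,T;H^\mu)$ for some $\mu>1/2$, with known bounds. With no source condition and no a priori bound on the solution, a minimum distance estimator has mean square error at most $n^{-\tau(t)/\tau(T)+o(1)}$ for each fixed $A$ and $t>0$. Here $\tau$ is an explicit functional of $A$. If the initial value lies in the image of a given $L^2$ ball under $e^{B\Delta}$, $B>0$, the exponent becomes $(B+\tau(t))/(B+\tau(T))$, and the rate is algebraic also at $t=0$. When the noise levels in the final value are bounded below, no estimator has a better exponent, even if it is given $A$ and $G$ exactly.
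\end{abstract}

\section{Introduction}

This paper concerns the final value problem for the one-dimensional Burgers' equation
\begin{equation}\label{burgers}
\left\{\begin{array}{rll}
u_t-(A(x,t)u_x)_x&=uu_x+G(x,t),&\qquad (x,t)\in\Omega\times(0,T),\\
u(x,t)&=0,&\qquad x\in\partial\Omega,\\
u(x,T)&=H(x),&\qquad x\in\Omega,
\end{array}\right.
\end{equation}
on $\Omega=(0,\pi)$. The equation is a basic model of convection with diffusion, and the recovery of $u(\cdot,t)$ from $H$ is severely ill-posed. Two features add to the difficulty. First, $A$ depends on both variables and need not be continuous in time, so neither an eigenfunction expansion nor the usual logarithmic convexity argument applies. Second, $A$ is itself measured with error, and this error enters the principal part of the equation.

The deterministic problem was studied by Carasso \cite{Ca}. H\`ao, Duc and Thang \cite{HDT} proved H\"older stability for smooth variable coefficients, under a priori conditions on the solutions. For general parabolic equations, regularity in time matters. In two space dimensions, H\"older stability can fail for coefficients that are Log-Lipschitz in time \cite{DP}, and uniqueness can fail for H\"older coefficients \cite{Mi}. Weaker stability estimates hold under Log-Lipschitz or Osgood conditions \cite{DJP,CDP}. Regularization of nonlinear problems with random data is treated in \cite{KNT,NT}. Tuan, Khoa and Au \cite{TKA} develop the quasi-reversibility method further, with rates under Gevrey conditions on the solution. Nickl and Titi \cite{NiT} give logarithmic upper and lower bounds for estimating the initial state of the two-dimensional Navier--Stokes equations with known viscosity and forcing.

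We use the observation model of Nane, Tuan and Tuan \cite{NTT}. At the points $x_i=\pi(2i-1)/(2n)$, $1\le i\le n$, one is given
\begin{equation}\label{noise}
\widetilde H_i=H(x_i)+\sigma_i\epsilon_i,\qquad
\widetilde G_i(t)=G(x_i,t)+\vartheta\xi_i(t),\qquad
\widetilde A_i(t)=A(x_i,t)+\overline\vartheta\xi_i(t).
\end{equation}
The standard normal variables $\epsilon_i$ and the Brownian motions $\xi_i$ are all independent, and $0\le\sigma_i,\vartheta,\overline\vartheta\le V_{\max}$.

The main theorem of \cite{NTT} takes $A,G\in L^\infty(0,T;H^\mu)$ with $\mu>1/2$. It also assumes, for some $A_1>\sup A$ and $q>0$, that
\begin{equation}\label{gevrey}
\sup_{0\le t\le T}\ \sum_{p\ge1}p^{2+2q}e^{2TA_1p^2}\langle u(t),\sin px\rangle^2<\infty .
\end{equation}
Thus $u(\cdot,t)$ must be an entire function at every time, although $A$ and $G$ have finite smoothness. Apart from a growing factor due to a truncation, the bound stated there for the mean square error is
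\begin{equation}\label{old}
e^{-2\rho_nt}\max\big(e^{2\rho_nT}\beta_n^{1/2}n^{-4\mu},\ e^{2\rho_nT}\beta_n^{-\mu},\ \rho_n^{-2q}\big),
\end{equation}
where $\rho_n,\beta_n$ are tuning parameters. At $t=0$ this is logarithmic in $n$. Moreover, $n^{-4\mu}$ has to be replaced by $n^{-1}$, the order of the variance of an empirical Fourier coefficient (see \cite[(2.31)]{KNT}). Then \eqref{old} is at best $n^{-\frac{2\mu}{2\mu+1}\frac tT}$, up to logarithms.

We remove \eqref{gevrey} and find the exact exponent of convergence. We keep the regularity $L^\infty(0,T;H^\mu)$, $\mu>1/2$, with known bounds. We also assume $A\ge a_0>0$, which is not stated explicitly in \cite{NTT}. Put
\begin{equation}\label{clock}
\tau_A(t)=\int_0^t\Big(\frac1\pi\int_0^\pi\frac{dx}{\sqrt{A(x,s)}}\Big)^{-2}ds,
\qquad
\Theta_{A,B}(t)=\frac{B+\tau_A(t)}{B+\tau_A(T)} .
\end{equation}
The case $B=0$ means that $u(0)$ is an arbitrary element of $L^2(\Omega)$. The case $B>0$ means that $u(0)=e^{B\Delta}f$ with $f$ in a given ball of $L^2(\Omega)$. For each $A$, and whenever $B+t>0$, Theorem \ref{main} gives the mean square error $n^{-\Theta_{A,B}(t)+o(1)}$. If the $\sigma_i$ are bounded below, this exponent is optimal for every such $A$ and $G$, even when they are known. In particular, the noise in the coefficient does not affect the exponent.

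The result improves on \cite{NTT} under the hypothesis \eqref{gevrey} as well. That hypothesis allows $B=TA_1$, and then
\[
\Theta_{A,B}(t)\ge1-\frac{(T-t)\sup A}{TA_1}>\frac tT\quad(0\le t<T),\qquad \Theta_{A,B}(0)>\frac12 .
\]
So the logarithmic rate for the initial value is replaced by one faster than $n^{-1/2}$.

The main step is a backward H\"older estimate, with the optimal exponent, for linear equations whose coefficients are only bounded and measurable. It combines several classical tools: Sturm's theorem on sign changes \cite{An,Ma}, the determinants of Karlin and McGregor \cite{KM}, the evolution of volume elements \cite[Chapter V]{Te}, and a logarithmic functional in the manner of Nash \cite{Na}. Sign changes were used to decompose nonautonomous equations in \cite{CLM}, and their relation to singular values goes back to Kellogg, Gantmacher and Krein; see \cite{Pi}. The estimator is a quasi-solution in the sense of Ivanov. We fit the data in a norm weak enough to give the rate $n^{-1/2}$, following the plug-in idea of Bickel and Ritov \cite{BR}.

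Section 2 contains the linear estimate, bounds for the forward problem and the definition of the regularized solution. The main theorem is stated and proved in Section 3.

\section{Notation and preliminary results}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|\cdot\|_\infty$ for the supremum norm. The Dirichlet Laplacian $\Delta$ has the eigenfunctions $\psi_p(x)=\sqrt{2/\pi}\sin px$. Let $\chi_p$, $p\ge0$, be the functions $\cos px$ normalized in $L^2(\Omega)$. For $|r|\le1$ we set
\[
\|f\|_{H^r}^2=\sum_{p\ge0}(1+p^2)^r\langle f,\chi_p\rangle^2 .
\]
For $r\ge0$ this defines the Sobolev space without boundary conditions, and $H^{-r}$ is its dual. For $r>1/2$, $H^r$ is an algebra embedded in $C(\overline\Omega)$, so the Dirac masses $\delta_x$ are uniformly bounded in $H^{-r}$. Solutions are always weak solutions in $C_tL^2\cap L^2_tH^1_0$.

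We begin with the linear problem
\begin{equation}\label{lin}
w_t=(aw_x+bw)_x\quad\text{in }\Omega\times(0,S),\qquad w=0\quad\text{on }\partial\Omega .
\end{equation}
If $u$ and $v$ solve the Burgers' equation with the same $A$ and $G$, then $u-v$ solves \eqref{lin} with $a=A$ and $b=(u+v)/2$.

\begin{theorem}\label{linear}
Let $S>0$, $0<a_0\le a_1$ and $b_1\ge0$. Let $a^*:\Omega\times(0,S)\to[a_0,a_1]$ be measurable and write $\tau=\tau_{a^*}$. Let $0<t\le S$ and $0<\theta<\tau(t)/\tau(S)$. There are $\gamma,C>0$ such that, for all measurable $a,b$ with
\begin{equation}\label{class}
a_0\le a\le a_1,\qquad \|a-a^*\|_{L^1(\Omega\times(0,S))}\le\gamma,\qquad |b|\le b_1,
\end{equation}
every solution of \eqref{lin} satisfies
\[
\|w(t)\|_\infty\le C\|w(0)\|^{1-\theta}\|w(S)\|_{H^{-1}}^{\theta}.
\]
\end{theorem}

Note that $a_0\le\tau'\le a_1$. We shall often continue \eqref{lin} to a longer time interval by the heat equation, that is, with $a=a^*=1$ and $b=0$. This keeps the coefficients measurable, and we enlarge $[a_0,a_1]$ to contain $1$. On the added interval $\tau'=1$.

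The proof needs three lemmas. In them, $a$ and $b$ are smooth on the closed rectangle and satisfy \eqref{class}, and all constants are uniform over such $a,b$. Let $U(t,s)$ be the solution operator of \eqref{lin}. Let $\CC_k$ be the closed set of those $f\in L^2(\Omega)$ for which $\Omega$ splits into at most $k$ intervals, on each of which $f\ge0$ or $f\le0$. We use the following classical facts.

\begin{itemize}
\item[(F1)] The energy inequality $\frac{d}{dt}\|w\|^2\le-a_0\|w_x\|^2+a_0^{-1}b_1^2\|w\|^2$ holds, also for measurable coefficients.

\item[(F2)] For $s<t$, the operator $U(t,s)$ is compact on $L^2$ and maps into $C(\overline\Omega)$. By the Gaussian upper bound \cite{Ar}, $\|U(t,s)f\|_\infty\le C(t-s)^{-1/4}\|f\|$ with $C=C(a_0,a_1,b_1,S)$.

\item[(F3)] Both $U(t,s)$ and $U(t,s)^*$ map $\CC_k$ into itself. For smooth data this is Sturm's theorem that the number of sign changes does not increase \cite{An,Ma}. The general case follows since $C_c^\infty(\Omega)\cap\CC_k$ is dense in $\CC_k$.

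\item[(F4)] Let $\Sigma_k=\{0<y_1<\dots<y_k<\pi\}$. The formula $f_1\wedge\dots\wedge f_k=\det(f_i(y_j))$ identifies the exterior power $\Lambda^kL^2(\Omega)$ isometrically with $L^2(\Sigma_k)$. A wedge product of solutions of \eqref{lin} solves
\begin{equation}\label{kpart}
W_t=\sum_{j=1}^k\partial_j\big(a(y_j,t)\partial_jW+b(y_j,t)W\big),\qquad W=0\quad\text{on }\partial\Sigma_k .
\end{equation}
Hence $\Lambda^kU(t,s)$ is the solution operator of \eqref{kpart}, and it preserves nonnegativity by the maximum principle (compare \cite{KM}). Its norm is $s_1\cdots s_k$, where $s_1\ge s_2\ge\cdots$ are the singular values of $U(t,s)$.

\item[(F5)] The space $E_k=\operatorname{span}(\psi_1,\dots,\psi_k)$ lies in $\CC_k$, and $\Psi=\psi_1\wedge\dots\wedge\psi_k$ has no zero in $\Sigma_k$. Indeed, $\sin px/\sin x$ is a polynomial of degree $p-1$ in $\cos x$.
\end{itemize}

The first lemma determines the rate at which $k$-dimensional volumes contract.

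\begin{lemma}\label{volume}
There is $C_0=C_0(a_0,a_1,S)$ with the following property. For each $\gamma\in(0,1)$ there is $k_0$ such that, for $k\ge k_0$, $0\le s<t\le S$, $U=U(t,s)$ and $d=\tau(t)-\tau(s)$,
\begin{equation}\label{volup}
\|\Lambda^kU\|\le\exp\big(-(d-C_0\gamma)k^3/3\big).
\end{equation}
Moreover, for every interval $I\subset\Omega$ with $|I|\ge k^{-3}$ there are orthonormal functions $\phi_1,\dots,\phi_k$, vanishing outside $I$, such that $\|\phi_j\|_\infty\le k^2$ and
\begin{equation}\label{vollow}
\|U\phi_1\wedge\dots\wedge U\phi_k\|\ge\exp\big(-(d+C_0\gamma)k^3/3\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix a smooth $\bar a$ with values in $[a_0,a_1]$ and $\|\bar a-a^*\|_{L^1}\le\gamma$. In this proof $C$ depends only on $a_0,a_1,S$, while the constants in $O(\cdot)$ may also depend on $\bar a,\gamma,b_1$. For $r\in[s,t]$ put
\[
L(r)=\int_0^\pi\bar a(x,r)^{-1/2}dx,\qquad m(r)=\frac{\pi^2}{L(r)^2},\qquad \Gamma(r)=\int_0^\pi|a-\bar a|(x,r)\,dx .
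\]
Then
\begin{equation}\label{approx}
\int_s^t\Gamma\,dr\le2\gamma,\qquad \Big|\int_s^tm\,dr-d\Big|\le C\gamma .
\end{equation}

\noindent{\bf Step 1. The upper bound.}
Fix $r$, and let $(\lambda_j,f)$ be the $j$th Dirichlet eigenpair of $f\mapsto-(af')'$. With $c=\sqrt{\bar a}$, let $\omega$ be a continuous polar angle of the vector $(af',\sqrt{\lambda_j}\,cf)$. This Pr\"ufer angle increases by $j\pi$ over $[0,\pi]$, and
\[
\omega'=\sqrt{\lambda_j}\Big(\frac ca\cos^2\omega+\frac1c\sin^2\omega\Big)+\frac{c_x}{c}\sin\omega\cos\omega .
\]
Since $c/a\le1/c+C|a-\bar a|$, we get $j\pi\le\sqrt{\lambda_j}(L+C\Gamma)+O(1)$. Hence $\lambda_j\ge(m-C\Gamma)j^2-O(j)$.

Let $W$ solve \eqref{kpart}. Expanding $W(r)$ in wedge products of the eigenfunctions gives
\[
\sum_j\int_{\Sigma_k}a(y_j,r)|\partial_jW|^2\ge(\lambda_1+\dots+\lambda_k)\|W\|^2 .
\]
The energy identity and Young's inequality therefore yield
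\[
\frac12\frac d{dr}\|W\|^2\le\Big(-(1-\gamma)\sum_{j\le k}\lambda_j+\frac{kb_1^2}{4\gamma a_0}\Big)\|W\|^2 .
\]
Integrating and using \eqref{approx}, we obtain \eqref{volup} for large $k$.

\medskip
\noindent{\bf Step 2. Test functions.}
We may assume $|I|=k^{-3}$. The maps
\[
Y(x,r)=\frac\pi{L(r)}\int_0^x\bar a(x',r)^{-1/2}dx'
\]
are diffeomorphisms of $[0,\pi]$ with $C^{-1}\le Y_x\le C$. We can write $Y(\overline I,s)=Y_0+\rho([0,\pi]-Y_0)$, where $Y_0\in[0,\pi]$ and $\rho\in(0,1)$ is comparable to $k^{-3}$. Define
\[
\ell(r)=\min\Big\{1,\sqrt{\rho^2+k(r-s)}\Big\},\qquad Z=Y_0+\frac{Y-Y_0}{\ell},\qquad I(r)=\{x:0\le Z(x,r)\le\pi\}.
\]
Then $I(s)=\overline I$, and $Z(\cdot,r)$ maps $I(r)$ onto $[0,\pi]$. Let $\phi_j(\cdot,r)=Z_x^{1/2}\psi_j(Z)$ on $I(r)$, extended by zero. These functions are orthonormal for each $r$ and Lipschitz in $(x,r)$. They vanish on $\partial\Omega$ and are bounded by $Ck^{3/2}\le k^2$.

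By (F5) we can choose the sign so that $\Phi=\pm\phi_1\wedge\dots\wedge\phi_k\ge0$. We have $\|\Phi(r)\|=1$. On its support, $\Phi^2$ equals $\Psi^2(Z(y_1,r),\dots,Z(y_k,r))\prod_jZ_x(y_j,r)$. Differentiating gives
\begin{equation}\label{transport}
\partial_r\Phi^2=-\sum_j\partial_j\big(v(y_j,r)\Phi^2\big),\qquad v=-\frac{Z_r}{Z_x}=\frac{(Z-Y_0)\ell'-Y_r}{Y_x}.
\end{equation}
Put $\kappa(r)=b_1+\sup_{I(r)}|v|$ and
\[
\mathcal E(r)=\sum_j\int_{\Sigma_k}a(y_j,r)|\partial_j\Phi|^2=\sum_j\int_\Omega a|\partial_x\phi_j|^2dx ,
\]
where the equality follows from orthonormality. On $I(r)$,
\[
\partial_x\phi_j=Z_x^{3/2}\psi_j'(Z)+\frac{Y_{xx}}{2Y_x}\phi_j .
\]

While $\ell<1$ we have $\ell'=k/(2\ell)$, so $\mathcal E+k\kappa^2=O(k^3\ell^{-2})$. The integral of $k^3\ell^{-2}$ over these times is at most $k^2\log\rho^{-2}=O(k^2\log k)$. Once $\ell=1$ we have $\kappa=O(1)$ and
\[
\mathcal E=\frac1\pi\int_0^\pi aY_x^3\sum_{j\le k}j^2(1+\cos2jY)\,dx+O(k^2)\le(m+C\Gamma)\frac{k^3}3+O(k^{5/2}).
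\]
Here we used $\pi^{-1}\int\bar aY_x^3dx=m$ and the fact that $\sum_{j\le k}j^2\cos2jy$ has $L^2$ norm $O(k^{5/2})$. Consequently
\begin{equation}\label{cost}
\mathcal J:=\int_s^t\Big(\sqrt{\mathcal E}+\kappa\sqrt{k/(4a_0)}\Big)^2dr\le(d+C\gamma)\frac{k^3}3+O(k^{5/2}).
\end{equation}

\noindent{\bf Step 3. The lower bound.}
Let $W(r)=\Lambda^kU(r,s)\Phi(s)$, which is nonnegative by (F4). The coefficients are smooth and $\phi_j(s)\in H_0^1$, so $W$ is of class $H^1$ in space and time. For $\eta>0$ put
\[
g=\log(W+\eta),\qquad \tilde b=\frac{bW}{W+\eta},\qquad F(r)=\int_{\Sigma_k}\Phi^2g .
\]
We test \eqref{kpart} with $\Phi^2/(W+\eta)$ and use \eqref{transport}. With $P_j=\Phi\,\partial_jg$, $Q_j=\partial_j\Phi$, and $a,b,v$ evaluated at $(y_j,r)$, this gives
\[
F'=\sum_j\int_{\Sigma_k}\big[(aP_j+\tilde b\Phi)(P_j-2Q_j)+v\Phi P_j\big].
\]
Since $|\tilde b|\le b_1$, the $j$th integrand is
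\[
a(P_j-Q_j)^2+(v+\tilde b)\Phi(P_j-Q_j)-aQ_j^2+(v-\tilde b)\Phi Q_j\ \ge\ -\Big(\sqrt a\,|Q_j|+\frac{\kappa\Phi}{2\sqrt a}\Big)^2 .
\]
Minkowski's inequality now gives $F(t)\ge F(s)-\mathcal J$. At the initial time,
\[
F(s)\ge\int_{\Sigma_k}\Phi(s)^2\log\Phi(s)\ge-|\Sigma_k|\ge-e^\pi .
\]
At the final time, the inequalities of Jensen and Cauchy--Schwarz give
\[
F(t)\le\log\big(\|\Phi(t)\|_\infty\|W(t)\|+\eta\big),\qquad \|\Phi(t)\|_\infty\le k!\,k^{2k}.
\]
Letting $\eta\to0$, we find $\log\|W(t)\|\ge-\mathcal J-O(k\log k)$. By \eqref{cost}, the functions $\phi_j(\cdot,s)$ satisfy \eqref{vollow} for large $k$.
\end{proof}

We next pass from volumes to single solutions.

\begin{lemma}\label{osc}
For each $\varepsilon>0$ there are $\gamma>0$ and $k_1$ such that the following hold for $k\ge k_1$, $0\le s<t\le S$, $U=U(t,s)$ and $d=\tau(t)-\tau(s)$.
\begin{itemize}
\item[(i)] For all $f\in L^2(\Omega)$, $\ \dist_{L^2}(Uf,\CC_k)\le e^{-(d-\varepsilon)k^2}\|f\|$.
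\item[(ii)] For every interval $I\subset\Omega$ with $|I|\ge k^{-3}$ there are a function $\phi$, vanishing outside $I$, and points $y_1<\dots<y_{k+3}$ such that
\[
(U\phi)(y_j)=(-1)^j,\qquad\|\phi\|_\infty\le e^{(d+\varepsilon)k^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We take $\gamma$ small, then $k$ large, and put $h=\lceil\sqrt\gamma\,k\rceil$. Note that $d\le a_1S$. All singular values $s_j$ of $U$ are positive by \eqref{vollow}.

(i) By Lemma \ref{volume},
\[
s_k^{\,h}\le\frac{\|\Lambda^kU\|}{\|\Lambda^{k-h}U\|}\le\exp\big(-dh(k-h)^2+C_0\gamma k^3\big).
\]
Thus $s_{k+1}\le s_k\le e^{-(d-\varepsilon)k^2}$.

Let $N=U^*U$. The operator $\Lambda^kN=(\Lambda^kU)^*\Lambda^kU$ is compact and positive semidefinite, and it preserves nonnegativity. Its largest eigenvalue therefore has a nonnegative eigenfunction, namely the modulus of a maximizer of the Rayleigh quotient. By (F5), $\Psi$ is not orthogonal to this eigenfunction. So the iterates $\Psi_l=N^l\psi_1\wedge\dots\wedge N^l\psi_k$ satisfy
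\[
\|(\Lambda^kU)\Psi_l\|/\|\Psi_l\|\to\|\Lambda^kU\|\qquad(l\to\infty).
\]
By (F3) and (F5), the space $UN^lE_k$ lies in $\CC_k$. The distance to it is a quotient of volumes:
\[
\dist(Uf,UN^lE_k)=\frac{\|(\Lambda^{k+1}U)(f\wedge\Psi_l)\|}{\|(\Lambda^kU)\Psi_l\|}
\le\frac{\|\Lambda^{k+1}U\|\,\|f\|\,\|\Psi_l\|}{\|(\Lambda^kU)\Psi_l\|}\longrightarrow s_{k+1}\|f\| .
\]

(ii) Let $K=k+2+h$, and let $E$ be the span of the functions $\phi_1,\dots,\phi_K$ that Lemma \ref{volume} provides for $I$. The singular values $\tilde s_j$ of $U|_E$ satisfy $\tilde s_j\le s_j$. Hence
\[
\tilde s_{k+3}^{\,h}\ge\frac{\|U\phi_1\wedge\dots\wedge U\phi_K\|}{\|\Lambda^{k+2}U\|}\ge\exp\big(-dhK^2-C_0\gamma K^3\big).
\]
So there is a subspace $E'\subset E$ of dimension $k+3$ on which $\|U\phi\|\ge e^{-(d+\varepsilon/2)k^2}\|\phi\|$.

Take a basis $(f_i)$ of $UE'$ and points $y_1<\dots<y_{k+3}$ that maximize $|\det(f_i(y_j))|$. By Cramer's rule, the Lagrange basis of $UE'$ at these points is bounded by $1$. Thus some $\phi\in E'$ has $(U\phi)(y_j)=(-1)^j$ and $\|U\phi\|_\infty\le k+3$. Finally,
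\[
\|\phi\|_\infty\le K^{5/2}\|\phi\|\le\sqrt\pi\,K^{5/2}(k+3)e^{(d+\varepsilon/2)k^2}\le e^{(d+\varepsilon)k^2}.\qedhere
\]
\end{proof}

The third lemma limits the decay of a solution over a short time. If a solution with few sign changes became too small, adding a multiple of the function $\phi$ above would create new sign changes, contrary to Sturm's theorem.

\begin{lemma}\label{step}
Let $0<t<t'\le S$, $\alpha=\tau(t)$ and $d=\tau(t')-\tau(t)$. Suppose that $d<\alpha$ and $p>\alpha/(\alpha-d)$. There are $\gamma,R_0>0$ such that, for every solution with $\|w(0)\|\le1$ and every $R\ge R_0$,
\[
\|w(t)\|_\infty\ge e^{-R}\quad\Longrightarrow\quad\|w(t')\|_\infty\ge e^{-pR}.
\]
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $\alpha-d-5\varepsilon>\alpha/p$, and take $\gamma$ from Lemma \ref{osc}. Let $h=\varepsilon/(2a_1)$, so that $2h<t$. The constants below do not depend on $w$ or $R$.

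By (F2), $\|w(r)\|\ge ce^{-R}$ for $r\le t-h$. Divide (F1) by $\|w\|^2$ and integrate over $[t-2h,t-h]$. This gives a time $s$ in that interval with $\|w_x(s)\|^2\le CR\|w(s)\|^2$. It follows that
\[
|w(x,s)-w(y,s)|\le C\sqrt{R|x-y|}\,\|w(s)\|_\infty .
\]
Near a maximum point of $|w(s)|$ there is therefore an interval $I$ of length $c/R$ on which $w(s)$ has one sign and $|w(s)|\ge c_1e^{-R}$. Also $\alpha-\varepsilon\le\tau(s)\le\alpha$.

Let $k=\lceil(R/(\alpha-d-5\varepsilon))^{1/2}\rceil$. For large $R$ we have $k\ge k_1$ and $|I|\ge k^{-3}$. Lemma \ref{osc}(i) on $[0,s]$ gives $v_0\in\CC_k$ with $\|w(s)-v_0\|\le2e^{-(\alpha-2\varepsilon)k^2}$. Let $v$ equal $w(s)$ on $I$ and $v_0$ elsewhere. Then $\|w(s)-v\|$ obeys the same bound.

Let $U=U(t',s)$, and take $\phi$ from Lemma \ref{osc}(ii), so that $\|\phi\|_\infty\le e^{(d+2\varepsilon)k^2}$. Put
\[
\eta=c_1e^{-R-(d+2\varepsilon)k^2}\ge c_1e^{-(\alpha-3\varepsilon)k^2}.
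\]
The function $v+\eta\phi$ has one sign on $I$ and equals $v_0$ outside $I$. So it lies in $\CC_{k+2}$, and by (F3) so does $Uv+\eta U\phi$. This continuous function cannot take strictly alternating signs at the $k+3$ points $y_j$. Hence $\|Uv\|_\infty\ge\eta$. By (F2), for large $R$,
\[
\|w(t')\|_\infty\ge\eta-\|U(w(s)-v)\|_\infty\ge c_1e^{-(\alpha-3\varepsilon)k^2}-Ce^{-(\alpha-2\varepsilon)k^2}\ge e^{-\alpha k^2}.
\]
The lemma follows because $\alpha k^2/R\to\alpha/(\alpha-d-5\varepsilon)<p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
First let $a,b$ be smooth and $t<S$. We claim that
\begin{equation}\label{sup}
\|w(t)\|_\infty\le C\|w(0)\|^{1-\theta}\|w(S)\|_\infty^\theta .
\end{equation}
We may assume $\|w(0)\|=1$ and $w(t)\ne0$. For an integer $l\ge1$ let $q=(\tau(S)/\tau(t))^{1/l}$. As $l\to\infty$, $(2-q)^l\to\tau(t)/\tau(S)$. Fix $l$ with $q<2$ and $(2-q)^l>\theta$, and define $t=t_0<\dots<t_l=S$ by $\tau(t_i)=q^i\tau(t)$.

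Lemma \ref{step} applies to each pair $t_i<t_{i+1}$ with $p=\theta^{-1/l}>1/(2-q)$. Choose $\gamma$ and $R_0$ valid for all $l$ pairs, and let $R=\max\{R_0,-\log\|w(t)\|_\infty\}$. After $l$ steps we obtain $\|w(S)\|_\infty\ge e^{-R/\theta}$. By (F2) and the definition of $R$, we have $\|w(t)\|_\infty\le Ce^{-R}$. This proves \eqref{sup}.

In the general case, choose $h>0$ with $\theta<\tau(t)/(\tau(S)+2h)$, and continue the equation to $[0,S+2h]$ by the heat equation. Let $2\gamma$ be a radius for which \eqref{sup} holds on this interval. Approximate $a$ and $b$ almost everywhere by smooth $a^l$ and $b^l$ with the same pointwise bounds. Let $w^l$ be the corresponding solution with $w^l(0)=w(0)$. By \eqref{sup} and (F2), for large $l$,
\[
\|w^l(t)\|_\infty\le C\|w(0)\|^{1-\theta}\|w^l(S+h)\|^\theta .
\]
By dominated convergence, $(a^l-a)w_x+(b^l-b)w\to0$ in $L^2$. The energy estimate then gives $w^l\to w$ in $C_tL^2$, so the inequality passes to $w$. Finally, $\|w(S+h)\|=\|e^{h\Delta}w(S)\|\le C\|w(S)\|_{H^{-1}}$, because $\|\psi_p\|_{H^1}\le2p$.
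\end{proof}

We return to the Burgers' equation. Fix $T,M>0$, $0<a_0\le a_1$ and $\mu\in(1/2,1)$. Larger values of $\mu$ are covered by inclusion. Fix also $\nu$ with $1/2<\nu<\min(\mu,3/4)$. From now on constants may depend on these numbers and on $V_{\max}$. Define
\begin{gather*}
\mathcal G=\{G:\|G\|_{L^\infty(0,T;H^\mu)}\le M\},\qquad \mathcal A=\{A\in\mathcal G:a_0\le A\le a_1\},\\
\mathcal U_0=L^2(\Omega),\qquad \mathcal U_B=\{e^{B\Delta}f:\|f\|\le M\}\quad(B>0).
\end{gather*}
For $A\in\mathcal A$, $G\in\mathcal G$ and $u(0)\in L^2(\Omega)$, the forward problem has a unique solution by the standard Galerkin method. Since $\langle uu_x,u\rangle=0$, it satisfies
\begin{equation}\label{energy}
\|u(t)\|\le\|u(s)\|+TM\qquad(s\le t).
\end{equation}
We call such a triple $(A,G,u)$ \emph{$B$-admissible} if $u(0)\in\mathcal U_B$.

To measure regularity we extend $A$ evenly, and solutions and sources oddly, to $2\pi$-periodic functions. Let $\varphi$ be smooth, even and supported in $\{1/2\le|p|\le2\}$, with $\sum_{j\ge0}\varphi(2^{-j}p)=1$ for $|p|\ge1$. Let $\Pi_j$ be the Fourier multiplier $\varphi(2^{-j}p)$, and put
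\[
|z|_*=\sum_{j\ge0}2^{j(1+\nu)}\|\Pi_jz\| .
\]
The derivative of a sine series is a cosine series, so
\begin{equation}\label{embed}
\|z\|_\infty+\|z_x\|_\infty+\|z\|_{H^\nu}+\|z_x\|_{H^\nu}\le C|z|_* .
\end{equation}
The next lemma uses the standard frequency-localized energy method; see \cite{BCD}.

\begin{lemma}\label{reg}
Let $A\in\mathcal A$ and $\sup_t\|c(t)\|\le K$. Let $z$ solve $z_t=(Az_x)_x+cz_x+F$ with Dirichlet conditions on $[t_0,t_1]\subset[0,T]$. Then, for $t_0<t\le t_1$,
\[
|z(t)|_*\le C(K)\Big(\min\big\{(t-t_0)^{-(1+\nu)/2}\|z(t_0)\|,\ |z(t_0)|_*\big\}+\|F\|_{L^\infty L^2}\Big).
\]
\end{lemma}

\begin{proof}
By weak lower semicontinuity it suffices to treat the Galerkin approximations in the spaces $E_k$. For these, $|z(t)|_*$ is finite and continuous. The operator $\Pi_j$ is convolution over $\mathbb R$ with $2^j\check\varphi(2^j\cdot)$, and $\|A(\cdot-y,t)-A(\cdot,t)\|\le C|y|^\mu$. Hence
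\[
\|\Pi_j(Az_x)-A\Pi_jz_x\|\le C2^{-j\mu}\|z_x\|_\infty .
\]
We test the equation with $\Pi_j^2z$. Using \eqref{embed}, $\|cz_x\|\le K\|z_x\|_\infty$ and $2^{j-1}\|\Pi_jz\|\le\|\Pi_jz_x\|\le2^{j+1}\|\Pi_jz\|$, we get
\[
\frac d{dt}\|\Pi_jz\|+a_04^{j-1}\|\Pi_jz\|\le C2^{j(1-\mu)}\big(|z|_*+\|F\|\big).
\]
Integrate, multiply by $2^{j(1+\nu)}$ and sum over $j$. Since $\sum_j2^{jr}e^{-a_04^{j-1}t}\le Ct^{-r/2}$ for $r>0$, we find
\[
|z(t)|_*\le X(t)+C\int_{t_0}^t(t-s)^{-1+(\mu-\nu)/2}\big(|z(s)|_*+\|F(s)\|\big)ds,
\]
where $X(t)$ is at most $C$ times the minimum in the statement. The singular Gronwall inequality \cite[Lemma 7.1.1]{He}, applied with each of the two bounds on $X$, completes the proof.
\end{proof}

The convection term yields a bound that does not involve the initial value. For constant viscosity this effect is known; see for instance \cite{Co}.

\begin{lemma}\label{bounds}
Let $u$ solve the Burgers' equation on $[t_0,T]$ with $A\in\mathcal A$ and $G\in\mathcal G$.
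\begin{itemize}
\item[(i)] If $|u(t_0)|_*\le K$, then $|u(t)|_*\le C(K)$ on $[t_0,T]$.
\item[(ii)] For each $h>0$ we have $|u(t)|_*\le C(h)$ on $[t_0+h,T]$, whatever $u(t_0)\in L^2(\Omega)$ is.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{energy} and Lemma \ref{reg} with $c=u$. For (ii), let $N(t)=\int_\Omega e^xu_+^2dx$. Testing the equation with $e^xu_+$ gives
\[
\frac12N'=-\int Ae^x|\partial_xu_+|^2-\int Ae^xu_+\partial_xu_+-\frac13\int e^xu_+^3+\int e^xGu_+ .
\]
The first two terms on the right sum to at most $a_1N/4$. The inequalities of H\"older and Young then give $N'\le C-cN^{3/2}$. For large $C'$, the function $C'(1+(t-t_0)^{-2})$ is a supersolution, so it bounds $N(t)$. The same argument with $e^{-x}u_-$ bounds the negative part. Thus $\|u(t)\|\le C(h)$ for $t\ge t_0+h/2$, and we apply Lemma \ref{reg} from that time on.
\end{proof}

The forward solution is a Lipschitz function of $A$ and $G$ in a negative norm.

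\begin{lemma}\label{lip}
Let $v$ and $\widehat u$ solve the Burgers' equation on $[t_0,T]$ with $(A,G)$ and $(\widehat A,\widehat G)$ in $\mathcal A\times\mathcal G$, respectively. If $v(t_0)=\widehat u(t_0)$ and $|v(t_0)|_*\le K$, then
\[
\sup_{t_0\le t\le T}\|v(t)-\widehat u(t)\|\le C(K)\Big(\|A-\widehat A\|_{L^8(0,T;H^{-\nu})}+\|G-\widehat G\|_{L^8(0,T;H^{-\nu})}\Big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{bounds}(i), $|v|_*$ and $|\widehat u|_*$ are bounded. With $b=(v+\widehat u)/2$, the difference $z=v-\widehat u$ solves
\[
z_t=(Az_x+bz)_x+\big((A-\widehat A)\widehat u_x\big)_x+G-\widehat G,\qquad z(t_0)=0 .
\]
Fix $t$ and $f$ with $\|f\|=1$. Let $\zeta$ solve the Dirichlet problem $-\zeta_s=(A\zeta_x)_x-b\zeta_x$ for $s<t$, with $\zeta(t)=f$. After reversal of time, Lemma \ref{reg} gives $|\zeta(s)|_*\le C(t-s)^{-(1+\nu)/2}$. By \eqref{embed} and the algebra property of $H^\nu$,
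\begin{align*}
\langle z(t),f\rangle&=\int_{t_0}^t\Big(\langle G-\widehat G,\zeta\rangle-\langle A-\widehat A,\widehat u_x\zeta_x\rangle\Big)ds\\
&\le C\int_{t_0}^t(t-s)^{-(1+\nu)/2}\Big(\|A-\widehat A\|_{H^{-\nu}}+\|G-\widehat G\|_{H^{-\nu}}\Big)ds .
\end{align*}
The kernel lies in $L^{8/7}$ because $\nu<3/4$. H\"older's inequality finishes the proof.
\end{proof}

We can now define the regularized solution. Consider the separable space
\[
\X=L^8(0,T;H^{-\nu})\times L^8(0,T;H^{-\nu})\times H^{-\nu},
\]
with the sum of the three norms. The \emph{data} of a triple $(A,G,u)$ are $D=(A,G,u(T))\in\X$. The observations \eqref{noise} define the random element
\[
\widetilde D_n=\frac\pi n\sum_{i=1}^n\big(\widetilde A_i,\widetilde G_i,\widetilde H_i\big)\,\delta_{x_i}\in\X .
\]
Given $B\ge0$, fix a sequence of $B$-admissible triples $(A^j,G^j,u^j)$ whose data $D^j$ are dense among the data of all $B$-admissible triples. Set
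\begin{equation}\label{estimator}
\widehat U_n=u^J,\qquad J=\min\Big\{j:\ \|D^j-\widetilde D_n\|_\X\le\inf_l\|D^l-\widetilde D_n\|_\X+\frac1n\Big\}.
\end{equation}
This is a measurable function of the observations. It uses the classes $\mathcal A,\mathcal G,\mathcal U_B$, but neither $\tau_A$ nor the noise levels.

\begin{lemma}\label{data}
If the observations come from a $B$-admissible triple with data $D$, then $\E\|D^J-D\|_\X^2\le C/n$.
\end{lemma}

\begin{proof}
By \eqref{estimator} and density, $\|D^J-D\|_\X\le2\|\widetilde D_n-D\|_\X+1/n$. So it suffices to estimate $\widetilde D_n-D$.

The midpoint rule integrates $\cos px$ exactly unless $p$ is a positive multiple of $2n$. For $f\in H^\nu$ this gives
\[
\Big|\frac\pi n\sum_if(x_i)-\int_\Omega f\Big|\le C\sum_{l\ge1}|\langle f,\chi_{2nl}\rangle|\le Cn^{-\nu}\|f\|_{H^\nu}.
\]
Applying this to products in the algebra $H^\nu$, we get
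\[
\Big\|\frac\pi n\sum_if(x_i)\delta_{x_i}-f\Big\|_{H^{-\nu}}\le Cn^{-\nu}\|f\|_{H^\nu}.
\]
By Lemma \ref{bounds}(ii), $\|u(T)\|_{H^\nu}\le C$. Hence the deterministic part of $\widetilde D_n-D$ has norm at most $Cn^{-\nu}\le Cn^{-1/2}$.

The process $\Xi(t)=\frac\pi n\sum_i\xi_i(t)\delta_{x_i}$ is a martingale in the Hilbert space $H^{-\nu}$. By Doob's inequality and independence,
\[
\E\sup_{t\le T}\|\Xi(t)\|_{H^{-\nu}}^2\le\frac{4\pi^2T}{n^2}\sum_i\|\delta_{x_i}\|_{H^{-\nu}}^2\le\frac Cn .
\]
Likewise $\E\|\frac\pi n\sum_i\sigma_i\epsilon_i\delta_{x_i}\|_{H^{-\nu}}^2\le C/n$.
\end{proof}

\section{Optimal regularization of the backward problem for Burgers' equation}

We now state the main result. The exponent $\Theta$ was defined in \eqref{clock}.

\begin{theorem}\label{main}
Let $B\ge0$ and $t\in[0,T]$ satisfy $B+t>0$. Let $A^*\in\mathcal A$ and $\Theta=\Theta_{A^*,B}(t)$.
\begin{itemize}
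\item[(a)] For each $\theta\in(0,\Theta)$ there are $\gamma,C>0$ with the following property. Let $(A,G,u)$ be any $B$-admissible triple with $\|A-A^*\|_{L^1(\Omega\times(0,T))}\le\gamma$, and let $D$ be its data. Then every $B$-admissible triple $(\widehat A,\widehat G,\widehat u)$, with data $\widehat D$, satisfies
\begin{equation}\label{stability}
\|\widehat u(t)-u(t)\|\le C\|\widehat D-D\|_\X^\theta .
\end{equation}
Moreover, the regularized solution \eqref{estimator}, built from the observations \eqref{noise} of $(A,G,u)$, satisfies
\begin{equation}\label{upper}
\E\|\widehat U_n(t)-u(t)\|^2\le Cn^{-\theta}\qquad\text{for all }n\ge1 .
\end{equation}
\item[(b)] Let $A=A^*$, fix $G\in\mathcal G$, and suppose that $\sigma_i\ge\sigma_{\min}>0$ for all $i$ and $n$. For each $\theta>\Theta$ and all large $n$,
\begin{equation}\label{lower}
\inf_{V_n}\ \sup_{u(0)\in\mathcal U_B}\E\|V_n-u(t)\|^2\ge n^{-\theta}.
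\end{equation}
The infimum is over all estimators based on \eqref{noise}, including those that use $A$ and $G$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\tau=\tau_{A^*}$.

\medskip
\noindent{\bf Step 1. Proof of (a).}
If $B=0$, choose $t_0\in(0,t)$ so small that
\[
\theta<\frac{\tau(t)-\tau(t_0)}{\tau(T)-\tau(t_0)} .
\]
If $B>0$, let $t_0=0$. In both cases $|u(t_0)|_*+|\widehat u(t_0)|_*\le C$, by Lemma \ref{bounds}(ii) or by the definition of $\mathcal U_B$.

Put $\delta=\|\widehat D-D\|_\X$. Let $v$ solve the Burgers' equation on $[t_0,T]$ with $(A,G)$ and $v(t_0)=\widehat u(t_0)$. Lemma \ref{lip} gives $\|v-\widehat u\|\le C\delta$ on $[t_0,T]$. The function $w=u-v$ solves \eqref{lin} with $a=A$ and $b=(u+v)/2$. By Lemma \ref{bounds}(i), $|b|\le b_1$ with $b_1$ independent of the two triples. Furthermore,
\[
\|w(T)\|_{H^{-1}}\le\|u(T)-\widehat u(T)\|_{H^{-\nu}}+\|\widehat u(T)-v(T)\|\le C\delta .
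\]

If $B=0$, we apply Theorem \ref{linear} on $[t_0,T]$, using $\|w(t_0)\|\le C$. If $B>0$, then $w(0)=e^{B\Delta}f$ with $\|f\|\le2M$. We continue $w$ to $[-B,0]$ by $w(s)=e^{(B+s)\Delta}f$ and apply Theorem \ref{linear} on $[-B,T]$. On that interval the ratio in the theorem is exactly $\Theta$. In both cases we obtain $\gamma>0$ and the bound $\|w(t)\|\le C\delta^\theta$.

Hence $\|\widehat u(t)-u(t)\|\le C(\delta^\theta+\delta)$. The left side is also bounded by a constant, and \eqref{stability} follows. Now take $\widehat u=u^J$. By Jensen's inequality and Lemma \ref{data},
\[
\E\|\widehat U_n(t)-u(t)\|^2\le C\big(\E\|D^J-D\|_\X^2\big)^\theta\le Cn^{-\theta}.
\]

\noindent{\bf Step 2. Two solutions with close final values.}
Let $A=A^*$, $0<\varepsilon<\tau(T)$ and $k\ge2$. Consider the sphere
\[
\mathbb S=\{f\in E_k:\ \|f\|=Mk^{-2}e^{-Bk^2}\}.
\]
It lies in $\mathcal U_B$, and $|f|_*\le Ck^{1+\nu}\|f\|\le C$ on it. Let $u^f$ be the solution with $u^f(0)=f$. By Lemma \ref{bounds}(i), these solutions are bounded uniformly in $f$ and $k$. The difference of any two of them solves \eqref{lin} with a uniformly bounded $b$. In particular, $f\mapsto u^f(T)$ is continuous in $L^2$ by (F1).

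The map
\[
f\mapsto\big(\langle u^f(T)-u^{-f}(T),\psi_j\rangle\big)_{1\le j\le k-1}
\]
from $\mathbb S$ to $\mathbb R^{k-1}$ is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some $f$. Let $w=u^f-u^{-f}$. Since $w(0)=2f\in E_k$ and $w(T)\perp E_{k-1}$, we can continue $w$ to $[-1,T+1]$ by the heat equation, with
\[
\|w(-1)\|\le e^{k^2}\|w(0)\|,\qquad\|w(T+1)\|\le e^{-k^2}\|w(T)\| .
\]

Apply Theorem \ref{linear} on $[0,T+1]$ at time $T$, with the exponent $\theta_1$ given by $\theta_1/(1-\theta_1)=\tau(T)-\varepsilon$. Apply it also on $[-1,t]$ at time $0$, with $\theta_2=1/(1+\tau(t)+\varepsilon)$. We obtain
\[
\|w(T)\|_\infty\le C\|w(0)\|^{1-\theta_1}\big(e^{-k^2}\|w(T)\|_\infty\big)^{\theta_1},\qquad
\|w(0)\|\le C\big(e^{k^2}\|w(0)\|\big)^{1-\theta_2}\|w(t)\|^{\theta_2}.
\]
Rearranging and inserting $\|w(0)\|=2Mk^{-2}e^{-Bk^2}$ gives
\begin{equation}\label{pair}
\|w(T)\|_\infty\le Ce^{-(B+\tau(T)-\varepsilon)k^2},\qquad
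\|w(t)\|\ge ck^{-2}e^{-(B+\tau(t)+\varepsilon)k^2},
\end{equation}
with constants independent of $k$.

\medskip
\noindent{\bf Step 3. Proof of (b).}
Choose
\[
k=\Big\lceil\Big(\frac{\log n}{2(B+\tau(T)-\varepsilon)}\Big)^{1/2}\Big\rceil .
\]
The processes $\widetilde A_i,\widetilde G_i$ are independent of the $\widetilde H_i$, and their law is the same for $u^f$ and $u^{-f}$. By \eqref{pair}, the Kullback--Leibler divergence between the two laws of the observations is
\[
\mathcal K=\sum_{i=1}^n\frac{w(x_i,T)^2}{2\sigma_i^2}\le\frac{n\|w(T)\|_\infty^2}{2\sigma_{\min}^2}\le C .
\]
Every test between two laws with divergence $\mathcal K$ errs with probability at least $e^{-\mathcal K}/4$ under one of them \cite[Theorem 2.2]{Ts}. Apply this to the test that selects whichever of $u^{f}(t)$ and $u^{-f}(t)$ is nearer to $V_n$. With \eqref{pair} we get
\[
\max_{\pm}\E\|V_n-u^{\pm f}(t)\|^2\ge\frac{e^{-\mathcal K}}{16}\|w(t)\|^2\ge n^{-\frac{B+\tau(t)+\varepsilon}{B+\tau(T)-\varepsilon}-o(1)},
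\]
uniformly in $V_n$. For small $\varepsilon$ the fraction is less than $\theta$, which proves \eqref{lower}.
\end{proof}

\begin{remark}
By \eqref{pair}, the deterministic estimate \eqref{stability} fails for every $\theta>\Theta$. Theorem \ref{main} determines the exponent of the risk, but not the remaining factor $n^{o(1)}$. Its constants are locally uniform in $A$ for the $L^1$ distance; we do not claim uniformity over all of $\mathcal A$. At $t=0$ the theorem requires $B>0$. The minimization in \eqref{estimator} is not convex, and we do not study its computational cost. However, \eqref{stability} applies to any admissible triple that fits the data, however it is found.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{An} S. Angenent, The zero set of a solution of a parabolic equation, J. Reine Angew. Math. 390 (1988), 79--96.

\bibitem{Ar} D. G. Aronson, Non-negative solutions of linear parabolic equations, Ann. Scuola Norm. Sup. Pisa 22 (1968), 607--694.

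\bibitem{BCD} H. Bahouri, J.-Y. Chemin, R. Danchin, \emph{Fourier Analysis and Nonlinear Partial Differential Equations}, Springer, 2011.

\bibitem{BR} P. J. Bickel, Y. Ritov, Nonparametric estimators which can be ``plugged-in'', Ann. Statist. 31 (2003), 1033--1053.

\bibitem{Ca} A. Carasso, Computing small solutions of Burgers' equation backwards in time, J. Math. Anal. Appl. 59 (1977), 169--209.

\bibitem{CDP} D. Casagrande, D. Del Santo, M. Prizzi, Conditional stability for backward parabolic operators with Osgood continuous coefficients, Ann. Mat. Pura Appl. 199 (2020), 479--508.

\bibitem{CLM} S.-N. Chow, K. Lu, J. Mallet-Paret, Floquet bundles for scalar parabolic equations, Arch. Rational Mech. Anal. 129 (1995), 245--304.

\bibitem{Co} J.-M. Coron, Some open problems on the control of nonlinear partial differential equations, Contemp. Math. 446 (2007), 215--243.

\bibitem{DJP} D. Del Santo, Ch. P. J\"ah, M. Prizzi, Conditional stability for backward parabolic equations with $\mathrm{LogLip}_t\times\mathrm{Lip}_x$-coefficients, arXiv:1407.4616.

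\bibitem{DP} D. Del Santo, M. Prizzi, Continuous dependence for backward parabolic operators with Log-Lipschitz coefficients, Math. Ann. 345 (2009), 213--243.

\bibitem{HDT} D. N. H\`ao, N. V. Duc, N. V. Thang, Stability estimates for Burgers-type equations backward in time, J. Inverse Ill-Posed Probl. 23 (2015), 41--49.

\bibitem{He} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{KM} S. Karlin, J. McGregor, Coincidence probabilities, Pacific J. Math. 9 (1959), 1141--1164.

\bibitem{KNT} M. Kirane, E. Nane, N. H. Tuan, Regularized solutions for some backward nonlinear parabolic equations with statistical data, arXiv:1701.08459.

\bibitem{Ma} H. Matano, Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 29 (1982), 401--441.

\bibitem{Mi} K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients, Arch. Rational Mech. Anal. 54 (1974), 105--117.

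\bibitem{NT} E. Nane, N. H. Tuan, Convergence rates in expectation for a nonlinear backward parabolic equation with Gaussian white noise, arXiv:1711.10081.

\bibitem{NTT} E. Nane, Nguyen Hoang Tuan, Nguyen Huy Tuan, A random regularized approximate solution of the inverse problem for the Burgers' equation, arXiv:1702.07987.

\bibitem{Na} J. Nash, Continuity of solutions of parabolic and elliptic equations, Amer. J. Math. 80 (1958), 931--954.

\bibitem{NiT} R. Nickl, E. S. Titi, On posterior consistency of data assimilation with Gaussian process priors: the 2D-Navier--Stokes equations, arXiv:2307.08136.

\bibitem{Pi} A. Pinkus, \emph{$n$-Widths in Approximation Theory}, Springer, 1985.

\bibitem{Te} R. Temam, \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}, 2nd ed., Springer, 1997.

\bibitem{Ts} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

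\bibitem{TKA} N. H. Tuan, V. A. Khoa, V. V. Au, Analysis of a quasi-reversibility method for a terminal value quasi-linear parabolic problem with measurements, SIAM J. Math. Anal. 51 (2019), 60--85.

\end{thebibliography}

\end{document}
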